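# Exponential Error Convergence in Classification of Well-Separated Convex Clusters: Advantage of Unlabeled Quantum Examples over Classical Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamasaki and Sonoda proposed to accelerate low-noise classification using a quantum state of the unlabeled data together with a few classical labels. The feature sampler behind that proposal has since been dequantized. We give a different use of the same input. Suppose that the support of the data in $\mathbb R^D$ is a union of $K$ unknown convex pieces, and that the density is at least $p$ times the uniform distribution of each piece. Suppose also that pieces with opposite labels are separated, in some direction, by $CKD/p^2$ times their widths in that direction, for a universal constant $C$. Pieces with equal labels may overlap. We prove that a kernel built from small dilations of the state attains excess error $\epsilon+\exp(-Np\delta^2/2)$ from $N$ labels, where $\delta$ is the low-noise parameter. The numbers of labels and of copies consumed per prediction are independent of $D$, and the gate count is nearly linear in $D$. If all pieces are pairwise separated, the learner can output a classical classifier. The method extends to log-concave mixtures, including Gaussian mixtures, with comparable separation. A learner restricted to classical examples needs $D-1$ examples even for two pieces. If 1% of the mass is exempt from the density bound, it needs superpolynomial time, assuming that worst-case lattice problems are hard for quantum computers. These advantages are over classical examples, and not over classical access to values of the density.

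## 1 Introduction

*Background.* — When the regression function $f^*$ stays at least $\delta$ away from zero, kernel classifiers can reduce their excess error exponentially in the number $N$ of labels (Koltchinskii and Beznosova, 2005; Pillaud-Vivien et al., 2018). Yamasaki and Sonoda (2021) sought to combine this convergence with a large speedup from quantum machine learning (QML). Their learner is semi-supervised. Its labeled examples are classical, while the unlabeled distribution $\rho$ is supplied as the state $\sum_x\sqrt{\rho(x)}|x\rangle$. The state is used to draw the optimized random features of Bach (2017) by the algorithm of Yamasaki et al. (2020).

That approach keeps the Gaussian kernel fixed, and its cost is polynomial in the kernel norm of $f^*$. This norm can be exponentially large in the dimension even when the classes form clearly separated clusters. Moreover, Isogai et al. (2026) simulated the feature sampler classically with polynomial overhead, given sample-and-query access to $\rho$.

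*Problem and results.* — We ask whether the state of the unlabeled data can make an otherwise intractable classification problem tractable, for a geometrically natural family and with exponential error convergence. The answer is yes for well-separated unions of convex sets. We use the state to define the kernel itself. Under the assumptions of Sec. 2, which include a density lower bound and a separation of order $KD/p^2$ relative widths, we prove the following.

1. (Theorem 1) The excess error is at most $\epsilon+\exp(-Np\delta^2/2)$, plus the mass of any region where the density bound fails. The exponent is optimal up to a constant. No norm of $f^*$ appears, and the numbers of labels and copies do not depend on $D$.

2. (Theorem 2) If all pairs of pieces are separated, polynomial-time training produces a classical classifier with the same guarantee.

3. (Corollary 3) Mixtures of $K$ log-concave distributions with weights at least $2p$ can be classified and clustered in polynomial time if the relevant pairs are $\widetilde O(KD/p^2)$ standard deviations apart in some direction. The covariances are unknown and may be unrelated.

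4. (Theorem 4) On two pieces, $O(1)$ labels and copies accomplish what fewer than $D-1$ classical examples cannot. On $O(D)$ pieces, with 1% of the mass exempt from the density bound, no polynomial-time learner using classical examples succeeds unless worst-case lattice problems are easy for quantum computers.

*Impact in the field of QML.* — Computational advantages from quantum examples (Bshouty and Jackson, 1999) usually require labels in superposition and a particular input distribution. Recent examples include periodic neurons under Gaussian and related distributions (Lewis et al., 2025) and halfspaces under the Gaussian distribution (Krivcenko et al., 2026). Advantages with classical labels have been built from cryptographic problems, including in a semi-supervised setting (Liu et al., 2021; Bokov et al., 2026). Here the labels are classical and noisy, and the input distribution ranges over a nonparametric, affine-invariant family.

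From classical examples, general algorithms for clustering non-spherical mixtures have an exponent that grows with $K$ (Bakshi and Kothari, 2020), and parallel thin clusters are hard instances (Diakonikolas et al., 2017; Bruna et al., 2021). We know of no earlier polynomial-time method for general well-separated log-concave mixtures from copies of an example state.

Several ingredients are due to others. Aharonov and Ta-Shma (2003) compared distributions through overlaps of their quantum states. Liu (2009) extracted geometric information from the state of a ball. Kernels designed from unlabeled data go back at least to Chapelle et al. (2002), and exponential rates under a cluster assumption were studied by Rigollet (2007). Contracting a log-concave density toward a point is a standard device in convex geometry. Our hardness proof adapts the rejection-sampling reductions of Bruna et al. (2021) and Tiegel (2023). The new ingredient is the dilation kernel and its analysis.

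We take copies of the population state as the input and do not claim that it can be built efficiently from stored examples. A classical learner that can also evaluate $\rho$ can estimate our kernel (Appendix F). Our separation is therefore between quantum and classical examples, and it does not hold in the sample-and-query model of Isogai et al. (2026).

## 2 Setting of Classification with Unlabeled Quantum Examples

Let $X\in\mathbb R^D$ have density $\rho$, let $Y\in\{-1,+1\}$, and let $f^*(x)=\mathbb E[Y\mid X=x]$. We write $\mathcal R$ for the classification error and $\mathcal R^*$ for its minimum. The learner receives independent labeled examples $(x_1,y_1),\dots,(x_N,y_N)$.

For a compact convex set $C$ and a vector $u\ne0$, let $W_u(C)$ be the length of the interval $u\cdot C$. Two such sets are *$S$-separated* if, for some $u$,
$$
\operatorname{dist}(u\cdot C,\;u\cdot C')\ge S\,\bigl(W_u(C)+W_u(C')\bigr).
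$$
The direction is unknown and may differ from pair to pair. In other directions the sets may be far wider than the distance between them.

The learner knows integers $K\ge1$ and $R\ge D$, and a number $p\in(0,1]$. Put
$$
L=\lceil400K/p^2\rceil,\qquad S=8RL. \tag{1}
$$
We make the following assumptions.

1. The density $\rho$ vanishes outside $C_1\cup\dots\cup C_K$, where the *pieces* $C_c$ are compact convex sets with nonempty interior. Each piece has a label $s_c\in\{-1,+1\}$.

2. The low-noise condition $s_cf^*(X)\ge\delta$ holds almost surely on $C_c$, where $0<\delta\le1$.

3. Pieces with opposite labels are $S$-separated.

4. A piece is called *filled* if $\rho\ge p\,\nu_c$ for some log-concave probability density $\nu_c$ supported on $C_c$ with $\inf_{C_c}\nu_c\ge e^{-R}\sup\nu_c$. The probability that $X$ lies in no filled piece is at most $\eta$.

5. The learner receives copies of a state $\sum_j a_j|j\rangle$ indexed by grid cells $Q_j=\Delta(j+[0,1)^D)$ in a box containing the pieces, with $b$ bits per coordinate. The step function $\tilde\psi=\Delta^{-D/2}\sum_ja_j\mathbf 1_{Q_j}$ satisfies $\|\tilde\psi-\sqrt\rho\|_2\le p/100$.

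The main case of Assumption 4 has $\eta=0$, uniform $\nu_c$, and $R=D$. No upper bound or smoothness is imposed on $\rho$. The state of Yamasaki and Sonoda, $a_j=\sqrt{\rho(Q_j)}$, satisfies Assumption 5 once the grid is fine enough. As in their work, classical examples and classical arithmetic are treated as exact.

## 3 Main Results

### 3.1 Algorithm

*Dilation kernel.* — For $x\in\mathbb R^D$ and $0\le t<1$, define the contraction toward $x$ and its unitary action on $L^2(\mathbb R^D)$ by
$$
H_{x,t}(z)=(1-t)z+tx,\qquad (U_{x,t}\phi)(H_{x,t}(z))=(1-t)^{-D/2}\phi(z).
$$
Averaging over $L$ small contractions gives the kernel
$$
F_x=\frac1L\sum_{l=0}^{L-1}U_{x,l/S},\qquad k(x,x')=\langle F_x\sqrt\rho,\;F_{x'}\sqrt\rho\rangle. \tag{2}
$$
A filled piece containing $x$ is almost unchanged by these contractions. A piece far from $x$ is carried to $L$ disjoint positions, and averaging suppresses it. Thus $F_x\sqrt\rho$ retains essentially only the pieces near $x$.

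> **Test$(x,x')$ with failure parameter $\xi$.**
> 1. Repeat $M=\lceil200p^{-2}\ln(2/\xi)\rceil$ times, each time with a fresh copy:
>    - Draw $t,t'$ independently and uniformly from $\{0,1/S,\dots,(L-1)/S\}$.
>    - Prepare a control qubit in $|+\rangle$. Apply $U_{x,t}$ if it is $0$ and $U_{x',t'}$ if it is $1$.
>    - Measure the control in the $\pm$ basis and record $\pm1$.
> 2. Return $1$ if the average is at least $0.3p$, and $0$ otherwise.
>
> **Algorithm 1: Classification with the dilation kernel.**
> 1. Given a point $x$, set $T_i\leftarrow\mathrm{Test}(x,x_i)$ with $\xi=\epsilon/N$ for $i=1,\dots,N$.
> 2. Return $\hat f(x)=\operatorname{sign}\sum_iT_iy_i$, breaking ties arbitrarily.

*Classical classifier.* — Algorithm 1 consumes copies at prediction time. When all pieces are pairwise separated, the following procedure confines the quantum work to training.

> **Algorithm 2: Training a classical classifier.**
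> 1. Draw $n$ classical unlabeled examples. Join two of them if Test returns $1$. Throughout, use $\xi=\epsilon/(2n^2+2N)$.
> 2. Keep the connected components with at least $pn/2$ points and call them groups. Label each group by the vote of Algorithm 1 at one of its points.
> 3. For each pair of groups $g,g'$, solve the linear program for $u$, $\alpha\le\beta$ and $\alpha'\le\beta'$ with
> $$u\cdot g\subset[\alpha,\beta],\quad u\cdot g'\subset[\alpha',\beta'],\quad \alpha'-\beta=1,\quad (\beta-\alpha)+(\beta'-\alpha')\le1/S.$$
> At a point $x$, group $g$ beats $g'$ if $u\cdot x<\beta+1/2$, and loses otherwise. If the program is infeasible, fix the winner arbitrarily.
> 4. To classify $x$, run a knockout tournament among the groups and return the label of the winner.

### 3.2 Generalization Property and Runtime

In gate counts, $\widetilde O$ hides factors polynomial in $b$ and $\log S$. Expectations are over the examples and the measurement outcomes.

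**Theorem 1 (Exponential error convergence).** *Under Assumptions 1–5, for every $N\ge1$ and $\epsilon\in(0,1)$, Algorithm 1 satisfies*
$$
\mathbb E[\mathcal R(\hat f)-\mathcal R^*]\le\eta+\epsilon+\exp(-Np\delta^2/2). \tag{3}
$$
*One prediction uses $NM=O(Np^{-2}\log(2N/\epsilon))$ copies and $\widetilde O(NMD)$ gates.*

When $\eta=0$, excess error $2\epsilon$ thus requires $N=\lceil2\ln(1/\epsilon)/(p\delta^2)\rceil$ labels, with a runtime polylogarithmic in $1/\epsilon$. Appendix B shows that the exponent is optimal up to a constant even for a learner that knows $\rho$.

**Theorem 2 (Classical classifier).** *Suppose in addition that all pairs of pieces are $S$-separated. For a suitable*
$$
n=O\bigl(p^{-1}(D\log(2/p)+\log(2K/\epsilon))\bigr),
$$
*Algorithm 2 outputs a classifier satisfying (3). Training takes time polynomial in $D$, $1/p$, $N$, $b$ and $\log(S/\epsilon)$. A prediction takes $O(D/p)$ classical arithmetic operations.*

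The next statement allows unbounded supports. For a component $c$ of a mixture, let $m_c$ be its mean and $\sigma_c(u)$ the standard deviation of $u\cdot X$.

**Corollary 3 (Log-concave mixtures).** *Let $\rho=\sum_{c=1}^K\pi_c\rho_c$ with log-concave densities $\rho_c$ and weights $\pi_c\ge2p$. Assume $s_c\mathbb E[Y\mid X,c]\ge\delta$. Put*
$$
\eta_0=\min\Bigl\{\frac{p^2}{160000},\frac{\epsilon}{2N+2}\Bigr\},\qquad \Lambda=\ln\frac{eK}{\eta_0},\qquad R=\lceil2D+2\Lambda\rceil,
$$
*and let the input state satisfy $\|\tilde\psi-\sqrt\rho\|_2\le p/200$. Suppose that any two components $c,c'$ with opposite labels admit $u\neq0$ such that*
$$
|u\cdot(m_c-m_{c'})|\ge3\Lambda S\,(\sigma_c(u)+\sigma_{c'}(u)). \tag{4}
$$
*Then Algorithm 1 returns the label of the test point's component except with probability $2\epsilon+\exp(-Np\delta^2/2)$. If (4) holds for all pairs, Test decides whether two independent examples come from the same component with error at most $\xi+\epsilon$.*

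*Advantage over classical examples.* — The following lower bounds apply to every learner, classical or quantum, whose only input is independent classical examples.

**Theorem 4 (Limits of classical examples).**

*(a) For every $D\ge2$, there is a family satisfying Assumptions 1–4 with $K=2$, $p=1/2$, $R=D$, $\delta=1$ and $\eta=0$, on which every learner using at most $D-2$ examples has worst-case expected excess error above $0.45$. Algorithm 1 reaches $0.01$ with $O(1)$ labels and copies.*

*(b) For all large $D$, there is a family satisfying Assumptions 1–5 with $K=8D+1$, $R=4D$, $p=1/(100K)$, $\delta=0.7$, $\eta=0.01$ and $b=O(\log D)$, in which all pairs of pieces are $S$-separated. Algorithms 1 and 2 reach expected excess error $0.02$ in polynomial time. If a polynomial-time learner using classical examples reaches $0.1$ on the whole family, then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time. The same holds for any larger polynomial separation.*

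The family in (b) also meets the distributional assumptions of Yamasaki and Sonoda. Its support is bounded, its density is bounded above and below there, and $f^*$ lies in a Gaussian reproducing kernel Hilbert space.

*Proof techniques.* — The proofs rest on three observations.

- Log-concavity gives a pointwise inequality for contractions of size $1/R$. All amplitudes of $\sqrt\rho$ are nonnegative, so the rest of the distribution cannot cancel the resulting overlap (Appendix A).
- The upper bound on the kernel uses only the geometry of the supports. This permits overlapping pieces and irregular densities (Appendix A).
- Contraction by a rational factor maps a grid exactly into a finer grid, so it can be implemented by integer arithmetic on each coordinate (Appendix F).

## 4 Conclusion

For well-separated unions of filled convex pieces, copies of the unlabeled state supply a kernel that accepts points of the same piece and rejects points of different classes. This gives exponential error convergence with a dimension-independent number of examples, on a problem that is lattice-hard from classical examples once a small unfilled mass is allowed. We do not know how far the separation in (1) can be reduced, or whether a classical classifier can be extracted efficiently when pieces overlap.

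## Appendices

Appendix A proves the gap in the kernel. Appendices B–E prove Theorem 1, Theorem 2, Corollary 3 and Theorem 4, respectively. Appendix F implements the test. Throughout, $\psi=\sqrt\rho$.

### A Gap in the dilation kernel

**Lemma 5 (Contraction within a filled piece).** *Let $C$ be a filled piece with density $\nu$. For $x,z\in C$ and $0\le t\le1/(8R)$,*
$$
(1-t)^D\,\nu(H_{x,t}(z))\ge\tfrac34\,\nu(z).
$$

*Proof.* Log-concavity gives
$$
\nu(H_{x,t}(z))\ge\nu(z)^{1-t}\nu(x)^t\ge e^{-tR}\nu(z).
$$
Since $R\ge D$, we have $(1-t)^De^{-tR}\ge1-2tR\ge3/4$. ∎

The next proposition allows any number of classes.

**Proposition 6 (Kernel gap).** *Under Assumption 1, suppose that the pieces are partitioned into classes and that pieces in different classes are $S$-separated.*

*(i) If $x,x'$ lie in a common filled piece, then $k(x,x')\ge p/2$.*

*(ii) If $x,x'$ lie in pieces of different classes, then $k(x,x')\le p/10$.*

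*Proof.* Every $t$ used in (2) is less than $L/S=1/(8R)$.

(i) A change of variables and Lemma 5 give
$$
\langle\sqrt\nu,U_{x,t}\sqrt\nu\rangle=\int\sqrt{(1-t)^D\nu(H_{x,t}(z))\,\nu(z)}\,dz\ge\frac{\sqrt3}{2}.
$$
The unit vectors $U_{x,t}\sqrt\nu$ and $U_{x',t'}\sqrt\nu$ are therefore both within $30^\circ$ of $\sqrt\nu$, and their inner product is at least $1/2$. The operators preserve nonnegativity, and $\psi\ge\sqrt{p\nu}$. Hence $\langle U_{x,t}\psi,U_{x',t'}\psi\rangle\ge p/2$. Average over $t$ and $t'$.

(ii) Write $\psi=\sum_c\psi_c$, where $\psi_c$ is the restriction of $\psi$ to $C_c\setminus\bigcup_{a<c}C_a$. Then $\sum_c\|\psi_c\|^2=1$. Call $C_c$ *far from $x$* if
$$
\operatorname{dist}(u\cdot x,\;u\cdot C_c)\ge S\,W_u(C_c)
$$
for some $u\neq0$, and *near $x$* otherwise. Split $\psi=\psi^{\rm near}_x+\psi^{\rm far}_x$ accordingly, and do the same for $x'$.

*Far pieces.* Choose the sign of $u$ so that $u\cdot(C_c-x)=[d,d+W]$ with $d\ge SW>0$. Then
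$$
u\cdot(H_{x,t}(C_c)-x)=(1-t)[d,d+W].
$$
For $t_2\ge t_1+1/S$,
$$
(1-t_2)(d+W)\le(1-t_1)d-d/S+W\le(1-t_1)d.
$$
So the $L$ images of $C_c$ are disjoint up to null sets, and $\|F_x\psi_c\|=\|\psi_c\|/\sqrt L$. By the triangle and Cauchy–Schwarz inequalities,
$$
\|F_x\psi_x^{\rm far}\|\le\sqrt{K/L}\le p/20. \tag{5}
$$

*Near pieces.* By separation, every piece near $x$ belongs to the class of $x$, and likewise for $x'$. Let $C_c$ be near $x$ and $C_{c'}$ near $x'$. They belong to different classes, so some direction $u$ witnesses their separation.

For $z\in C_c$, nearness gives $|u\cdot(x-z)|<(S+1)W_u(C_c)$. As $t\le1/8$, the map $H_{x,t}$ changes $u\cdot z$ by less than $S\,W_u(C_c)$. The corresponding bound holds for $C_{c'}$. The two displacements sum to less than the gap, so $H_{x,t}(C_c)$ and $H_{x',t'}(C_{c'})$ are disjoint. Hence $F_x\psi_x^{\rm near}$ is orthogonal to $F_{x'}\psi_{x'}^{\rm near}$.

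It follows that
$$
k(x,x')=\langle F_x\psi_x^{\rm far},F_{x'}\psi\rangle+\langle F_x\psi_x^{\rm near},F_{x'}\psi_{x'}^{\rm far}\rangle.
$$
Both $F_x$ and $F_{x'}$ have norm at most one, so (5) bounds each term by $p/20$. ∎

**Proposition 7 (Correctness of the test).** *Under Assumption 5, Test returns $1$ in case (i) and $0$ in case (ii), each except with probability $\xi$.*

*Proof.* By Appendix F, each recorded outcome has mean within $p/10$ of $k(x,x')$. By Hoeffding's inequality, the average deviates from that mean by at least $p/10$ with probability at most $2e^{-Mp^2/200}\le\xi$. Otherwise it exceeds $0.3p$ in case (i) and is below $0.3p$ in case (ii). ∎

### B Proof of Theorem 1

**Proposition 8 (Error of the vote).** *For any fixed $x$ in a filled piece $C_c$, the vote differs from $s_c$ with probability at most $N\xi+\exp(-Np\delta^2/2)$.*

*Proof.* Define $T_i'=1$ if $x_i\in C_c$, define $T_i'=0$ if $x_i$ lies in a piece with label $-s_c$, and put $T_i'=T_i$ otherwise. By Proposition 7, $T_i'=T_i$ for all $i$ except with probability $N\xi$.

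The variables $Z_i=s_cy_iT_i'$ are independent and identically distributed, and $q=\Pr[T_i'=1]\ge\rho(C_c)\ge p$. Given $x_i$, the value $T_i'$ is independent of $y_i$. If $T_i'=1$, then $x_i$ lies in a piece with label $s_c$. Hence $\mathbb E[s_cy_i\mid T_i'=1]\ge\delta$, and for $\lambda\ge0$,
$$
\mathbb E\,e^{-\lambda Z_i}\le1-q+q(\cosh\lambda-\delta\sinh\lambda).
$$
The infimum of the bracket over $\lambda\geq0$ is $\sqrt{1-\delta^2}\le1-\delta^2/2$. Therefore
$$
\Pr\Bigl[\sum_iZ_i\le0\Bigr]\le(1-p\delta^2/2)^N\le e^{-Np\delta^2/2}.\qquad∎
$$

The excess error is at most the probability that $\hat f(X)\ne\operatorname{sign}f^*(X)$. Integrating Proposition 8 with $\xi=\epsilon/N$, and adding $\eta$ for the remaining points, proves (3). The gate count follows from Appendix F. ∎

*Optimality of the exponent.* — Take two separated pieces with uniform densities and masses $p\le1/2$ and $1-p$. Let $f^*=\delta$ on the second piece, and let $f^*$ be either $\delta$ or $-\delta$ on the first. The unlabeled state is the same in both cases. One labeled example has Bhattacharyya coefficient
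$$
1-p+p\sqrt{1-\delta^2}\ge1-p\delta^2
$$
between the two cases. By Le Cam's two-point bound, any learner has expected excess error at least $\frac14p\delta(1-p\delta^2)^{2N}\ge\frac14p\delta\,e^{-4Np\delta^2}$ in one of them.

### C Proof of Theorem 2

A *slab* is a set $\{z:\alpha\le u\cdot z\le\beta\}$. For each $c$, the sets $C_c\setminus I$, with $I$ a slab, have VC dimension $O(D)$. The $\varepsilon$-net theorem (Blumer et al., 1989) states that $O(\varepsilon^{-1}(d\log(2/\varepsilon)+\log(1/\xi')))$ independent points meet every set of probability at least $\varepsilon$ in a family of VC dimension $d$, except with probability $\xi'$.

Apply it with $\varepsilon=0.4p$, together with a Chernoff bound. Except with probability $\epsilon/2$, every filled piece $C_c$ then has two properties:

- It contains at least $pn/2$ of the unlabeled examples.
- Every slab $I$ containing all those examples satisfies $\nu_c(I)\ge0.6$.

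The second holds because $\nu_c(I)<0.6$ would imply $\rho(C_c\setminus I)>0.4p$.

Apply Proposition 7 with each piece as its own class. Except with probability $n^2\xi$, no edge joins different pieces, and the examples in each filled piece form exactly one group. There are at most $2/p$ groups.

Let $g$ be the group of a filled piece $C_c$, and let $g'$ be any other group. They lie in different pieces, so their linear program is feasible by separation. Take any solution and let $I=\{\alpha\le u\cdot z\le\beta\}$; the case in which $g$ is listed second is symmetric.

Fix $x\in C_c$ and put $t=1/(8R)$. Lemma 5 gives
$$
\nu_c(H_{x,t}(I))\ge\tfrac34\nu_c(I)\ge0.45.
$$
Since $\nu_c(I)\ge0.6$, the slabs $I$ and $H_{x,t}(I)$ intersect. If $u\cdot x=\beta+d$ with $d>0$, this forces $td\le\beta-\alpha$. Thus $d\le8R/S=1/L<1/2$, so $g$ beats $g'$ at $x$.

Consequently $g$ wins the tournament at every point of $C_c$. By Proposition 8, its label is wrong with probability at most $N\xi+e^{-Np\delta^2/2}$. Summing the errors gives (3), because $(n^2+N)\xi=\epsilon/2$. Training uses at most $n^2+2N/p$ tests and $O(p^{-2})$ linear programs. A tournament uses at most $2/p$ inner products. ∎

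### D Proof of Corollary 3

We use two facts about a one-dimensional log-concave variable with standard deviation $\sigma$ (Lovász and Vempala, 2007). Its density is at most $1/\sigma$. It deviates from its mean by more than $\Lambda\sigma$ with probability at most $e^{1-\Lambda}$.

Take $\rho_c$ upper semicontinuous. Let $C_c$ be the intersection of $\{\rho_c\ge e^{-R}\sup\rho_c\}$ with the slabs $|u\cdot(z-m_c)|\le\Lambda\sigma_c(u)$, one for each pair involving $c$ in (4). This set is compact and convex. If $z_0$ is a mode of $\rho_c$, then
$$
\int\sqrt{\rho_c(z)\rho_c(z_0)}\,dz\le\int\rho_c\Bigl(\frac{z+z_0}2\Bigr)dz=2^D.
$$
Markov's inequality and the tail bound now give
$$
\rho_c(\mathbb R^D\setminus C_c)\le2^De^{-R/2}+Ke^{1-\Lambda}\le2\eta_0.
$$

Let $\rho'$ be the density of $X$ conditioned on lying in the piece of its own component. Every piece is filled for $\rho'$, with $\nu_c$ the normalized restriction of $\rho_c$. For a pair satisfying (4), the widths are at most $2\Lambda\sigma_c(u)$ and $2\Lambda\sigma_{c'}(u)$. The gap is at least $(3S-1)\Lambda(\sigma_c(u)+\sigma_{c'}(u))$, so the pieces are $S$-separated. Pieces with opposite labels are disjoint, so Assumption 2 holds for the conditioned distribution. Finally,
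$$
\|\sqrt\rho-\sqrt{\rho'}\|_2\le\|\rho-\rho'\|_1^{1/2}\le2\sqrt{\eta_0}\le p/200,
$$
so the given state satisfies the accuracy requirement of Assumption 5 for $\rho'$. We may enlarge the box to contain the pieces.

The $N$ labeled examples and the test point all lie in their own pieces except with probability $2(N+1)\eta_0\le\epsilon$. Conditioned on this event, Proposition 8 applies. The clustering statement follows in the same way from Proposition 7, with each piece as its own class. ∎

### E Proof of Theorem 4

The claims about Algorithms 1 and 2 follow from Theorems 1 and 2 once the assumptions are checked.

*Part (a).* Put $a=10^{-4}$ and $\zeta=a/(4S)$. For $w\in\mathbb R^{D-1}$, draw $g$ uniformly from $[-1,1]^{D-1}$, $Y$ uniformly from $\{\pm1\}$, and $e$ uniformly from $[-\zeta,\zeta]$, independently. Set
$$
X=(g,\;w\cdot g+aY+e).
$$
The two classes are uniform on parallelepipeds of mass $1/2$. Along $(-w,1)$, their widths are $2\zeta$ and their gap is $2a-2\zeta\ge4\zeta S$. Assumptions 1–4 therefore hold.

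Draw $w\sim N(0,I)$, and reveal to the learner every $g_i$, $y_i$ and $e_i$ of its training examples. With at most $D-2$ examples, some unit vector $v$ is orthogonal to all $g_i$. For the test point, $v\cdot g$ is log-concave with variance $1/3$. Hence $|v\cdot g|\ge0.01$ except with probability $0.02\sqrt3<0.035$.

In that case, given $g$ and the training data, $w\cdot g$ is Gaussian with standard deviation at least $0.01$. The conditional laws of the last coordinate for $Y=\pm1$ are then within total variation distance $2a/(0.01\sqrt{2\pi})<0.008$. The error averaged over $w$ is at least $(1-0.043)/2>0.45$, whereas $\mathcal R^*=0$. ∎

*Part (b).* We use the continuous learning with errors (CLWE) problem. A sample is a pair $(x,\phi)$, where $x$ has density $e^{-\pi|x|^2}$ on $\mathbb R^D$. One must distinguish the following two cases:

- $\phi=\omega\,w\cdot x+e\bmod1$, for a fixed random unit vector $w$ and noise $e$ with density proportional to $e^{-\pi e^2/\beta^2}$;
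- $\phi$ is uniform on $[0,1)$ and independent of $x$.

Bruna et al. (2021) prove that, if $\beta\in(0,1)$, $\omega\ge2\sqrt D$, and $\omega/\beta$ is polynomially bounded, then GapSVP and SIVP with approximation factor $\widetilde O(D/\beta)$ reduce to this problem in quantum polynomial time.

*The family.* Let $S'\ge S$ be polynomial in $D$, and put $\zeta=1/(16S')$ and $\vartheta(x)=2\sqrt D\,w\cdot x$. For integers $|j|\le4D$, define
$$
C_j=\{x:|x|\le\sqrt D,\ |\vartheta(x)-j/2|\le\zeta\},\qquad s_j=(-1)^j.
$$
Let $\rho=Z^{-1}e^{-\pi|x|^2}$ on their union, and let
$$
f^*(x)=e^{-|x|^2/(4D)}\cos(2\pi\vartheta(x)).
$$

Measured by $\vartheta$, the widths are at most $2\zeta$ and the gaps are at least $1/2-2\zeta\ge4\zeta S'$. On $C_j$, we have $s_jf^*\ge e^{-1/4}\cos(\pi/8)>0.7$. The Gaussian density varies by a factor of at most $e^{\pi D}\le e^R$ on each piece. Thus every piece of mass at least $p$ is filled, and the others have total mass at most $Kp=0.01$. Taking Fourier transforms shows that $f^*$ lies in the Hilbert space of the kernel $e^{-\gamma|x-x'|^2}$ for every $\gamma>1/(8D)$.

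Under the unrestricted Gaussian, Poisson summation shows that $\vartheta(x)\bmod1$ has density between $3/4$ and $2$. Also $\Pr[|x|>\sqrt D]=e^{-\Omega(D)}$. Hence $Z\ge2\zeta$ for large $D$.

To check Assumption 5, note that $e^{-\pi|x|^2}\mathbf 1_{C_j}$ is unimodal on every coordinate line. Its variation along each coordinate, integrated over the other coordinates, is therefore at most $2$. Averaging over grid cells one coordinate at a time changes $\rho$ by at most $2KD\Delta/Z$ in $L^1$. This bounds $\|\tilde\psi-\sqrt\rho\|_2^2$, so an inverse-polynomial $\Delta$ suffices.

*The reduction.* Suppose that a learner predicts in polynomial time $T$ with expected excess error at most $0.1$. Since $\mathcal R^*\le0.15$, it is correct with probability at least $0.75$.

Take CLWE with $\omega=2\sqrt D$. Accept a sample if $|x|\le\sqrt D$ and $\operatorname{dist}(\phi,\frac12\mathbb Z)\le\zeta$. Give it a random label with mean $e^{-|x|^2/(4D)}\cos(2\pi\phi)$. If $e=0$, the accepted examples have exactly the distribution above.

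Couple the noisy and noiseless procedures. The acceptance decisions differ only if $\vartheta(x)$ is within $|e|$ of an endpoint of an acceptance interval, and the label means differ by at most $2\pi|e|$. The procedures therefore disagree on a given sample with probability $O(\beta)$.

A batch of $O(T/\zeta)$ samples contains $T+1$ accepted examples except with probability $0.01$. Choose $\beta=c\zeta/T$ with $c>0$ small enough that the coupling fails on the batch with probability at most $0.01$. Give $T$ examples to the learner, stop it after time $T$, and check its prediction on the last example. If too few examples were accepted or no prediction is returned, guess at random.

In the first CLWE case, the prediction is correct with probability at least $0.73$. In the second, the symmetry $\phi\mapsto\phi+1/2$ makes the last label a fair coin independent of the learner's input, so the probability is $1/2$. Repetition distinguishes the cases in polynomial time. Since $\omega/\beta$ is polynomial, the theorem of Bruna et al. applies. ∎

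### F An implementation of the test on the grid

Put $J=\lceil10^4D^2/p^2\rceil$. Round $x$ to $\tilde x=\Delta a/J$ with $a\in\mathbb Z^D$ and $\|x-\tilde x\|_\infty\le\Delta/J$. For $t=l/S$, put $m=(S-l)J$. Then
$$
H_{\tilde x,t}(Q_j)=\frac{\Delta}{SJ}\bigl(mj+la+[0,m)^D\bigr).
$$
On step functions, $U_{\tilde x,t}$ is therefore exactly the isometry
$$
|j\rangle\longmapsto m^{-D/2}\sum_{r\in\{0,\dots,m-1\}^D}|mj+la+r\rangle
$$
into the grid of side $\Delta/(SJ)$. This grid is the same for all $l$, so the two branches of Test can interfere.

For each coordinate, prepare a uniform superposition over $r$ and compute $mj+la+r$. Division with remainder erases $j$ and $r$. The controlled isometry can thus be implemented within error $p/100$ using $\widetilde O(D)$ gates. Measuring the control in the $\pm$ basis gives a variable whose mean is the real part of the inner product of the two branches.

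It remains to bound the effect of rounding $x$. Translating a unit step function with cell side $\ell$ by $h\le\ell$ along one coordinate changes it by at most $2\sqrt{h/\ell}$ in $L^2$. Here $\ell=(1-t)\Delta\ge7\Delta/8$ and $h\le\Delta/(8J)$. Summing over the coordinates gives
$$
\|U_{\tilde x,t}\tilde\psi-U_{x,t}\tilde\psi\|_2\le D/\sqrt J\le p/100.
$$
Including the gate error and Assumption 5, each branch is within $3p/100$ of its ideal value. Averaging over $t,t'$ shows that the mean outcome is within $6p/100<p/10$ of $k(x,x')$, as used in Proposition 7.

Finally, for nonnegative unit functions $\phi$ and $\phi'$, we have $\langle\phi,\phi'\rangle=\mathbb E_{z\sim\phi^2}[\phi'(z)/\phi(z)]$, and this estimator has second moment at most one. A classical learner with both samples and values of $\rho$ can therefore estimate (2). This is the limitation stated in Sec. 1.
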